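# SAMPLE SIZES THAT ADMIT A UNIFORMLY ATTAINING MEASUREMENT IN MIXED STATE QUANTUM SYSTEMS

Claude

*Autonomous unpublished manuscript*

A measurement is uniformly attaining if its Fisher information equals the quantum information at every value of the parameter. Such measurements were studied for two-dimensional pure states by Barndorff-Nielsen and Gill [(2000) *J. Phys. A* **33** 4481–4490], and for rotating mixtures of orthogonal pure states with constant weights by Luati [(2004) *Ann. Statist.* **32** 1770–1779]. We ask for which $n$ there is a uniformly attaining measurement on $n$ copies of such a mixture, in any finite dimension.

These sample sizes form a set closed under addition. For pure states and for states of full rank, the set contains every $n$ or none. We show that in general closure under addition is the only constraint: every such set arises from a mixture of four orthogonal pure states, with any positive weights. Already with two components, a uniformly attaining measurement can exist for two and four copies and fail to exist for one and three.

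**1. Introduction.** A quantum system in state $\rho(\theta)$ yields data only once a measurement $M$ has been chosen, and the Fisher information $i(\theta,M)$ depends on that choice. Braunstein and Caves (1994) proved that it never exceeds the quantum information $I(\theta)$ of Helstrom (1967). For a joint measurement on $n$ copies, the inequality reads

$$i(\theta,M)\le nI(\theta).\tag{1}$$

Equality can be reached at any given $\theta$, but as a rule by a measurement that depends on this unknown value. A measurement giving equality for all $\theta$ is called *uniformly attaining*. When one exists, no preliminary estimate is needed to design the experiment.

Barndorff-Nielsen and Gill (2000) found that a two-dimensional pure state model has such a measurement exactly when it runs along a great circle of the Bloch sphere. Pure states in higher dimensions were treated by Matsumoto (2000) and by Toscano, Bastos and de Matos Filho (2017). For states of full rank, the condition, which goes back to Nagaoka, is that the symmetric logarithmic derivatives commute [see Matsumoto (1997)]. Luati (2004) considered mixtures of orthogonal pure states that rotate while their weights stay fixed.

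We keep these mixtures, allow any finite dimension, and let the number of copies vary. Let $\mathcal N$ be the set of $n\in\mathbb N=\{1,2,\dots\}$ for which a uniformly attaining measurement exists. Two batches of copies can be measured separately, so $\mathcal N$ is closed under addition. *Which sets $\mathcal N$ occur?*

We prove that every set closed under addition does. For instance, there is a model whose phase can be measured without loss exactly when $n$ is even, and another for which this is possible exactly when $n$ is a sum of sixes, nines and twenties.

The closest results known to us concern several parameters at a single point. There, attainability has been related to separability of bipartite matrices by Hayashi and Ouyang (2023) and Conlon et al. (2026). Rank-deficient models in which a bound is missed with one copy and reached with two appear in the revised version of Conlon, Suzuki, Lam and Assad (2022) and in Li (2026). With one parameter the pointwise problem is trivial, and the obstruction studied here comes entirely from uniformity in $\theta$. We know of no earlier one-parameter model with $\varnothing\ne\mathcal N\ne\mathbb N$, nor of a description of the possible sets of sample sizes in either setting.

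Section 2 fixes the notation and Section 3 states the results. Section 4 comments on them, and all proofs are collected in Section 5.

**2. Phase models and separable matrices.** A *phase model* on $\mathbb C^d$ is a family

$$\rho(\theta)=e^{-\mathrm i\theta H}\rho\,e^{\mathrm i\theta H},\qquad \rho=\sum_{j=0}^{r-1}w_j|\psi_j\rangle\langle\psi_j|,\qquad\theta\in\mathbb R,\tag{2}$$

where $H$ is Hermitian, the $\psi_j$ are orthonormal, and the weights $w_j$ are positive with sum one. A measurement is given by nonnegative matrices $m(x)$ with $\int m(x)\,\nu(dx)=\mathsf I$. Its outcome has density $p(x;\theta)=\operatorname{tr}\{\rho(\theta)m(x)\}$, and

$$i(\theta,M)=\int_{\{p>0\}}p^{-1}(p_{/\theta})^2\,d\nu,$$

where $/\theta$ denotes differentiation. The quantum information is $I(\theta)=\operatorname{tr}\{\rho(\theta)L^2\}$, where the symmetric logarithmic derivative $L$ is any Hermitian solution of $\rho_{/\theta}=\frac12\{L\rho(\theta)+\rho(\theta)L\}$. In a phase model $I(\theta)$ is constant. The $n$-copy family $\rho(\theta)^{\otimes n}$ is again a phase model.

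Following Uhlmann (1986), we work with a *horizontal lift*. Here this means a finite sum $W(\theta)=\sum_\omega e^{-\mathrm i\omega\theta}W_\omega$ of $d\times r$ matrices, with real frequencies $\omega$, such that $W(\theta)W(\theta)^*=\rho(\theta)$ and $W^*W_{/\theta}$ is Hermitian. One always exists. Take a $d\times r$ matrix $V$ with $VV^*=\rho$, let $F$ be the Hermitian solution of $V^*VF+FV^*V=2V^*HV$, and put $W(\theta)=e^{-\mathrm i\theta H}Ve^{\mathrm i\theta F}$.

We shall use block matrices $A=(A(\omega,\omega'))$, with $\omega,\omega'$ in a finite set and square blocks of a common size. Such a matrix is *separable* if

$$A(\omega,\omega')=\sum u_\omega\bar u_{\omega'}\,vv^*,\tag{3}$$

a finite sum over pairs of nonzero vectors $(u,v)$. It is *PPT* if both $A$ and its partial transpose $(A(\omega',\omega))$ are nonnegative. The following properties are standard.

(i) The separable matrices form a closed convex cone.

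(ii) Separability is preserved by partial transposition, by deleting indices $\omega$, and by the maps $A(\omega,\omega')\mapsto c_\omega c_{\omega'}Z^*A(\omega,\omega')Z$ with $c_\omega$ real.

(iii) The identity is an interior point of the cone [Życzkowski, Horodecki, Sanpera and Lewenstein (1998)]. Hence $A$ is interior if and only if $A-\varepsilon\mathsf I$ is separable for some $\varepsilon>0$. In particular, positive definite diagonal matrices are interior.

**3. Attaining sample sizes in mixed states.** Given a horizontal lift, define a kernel $K$ and block matrices $\Sigma_n$ by

$$K(s,t)=W(s)^*W(t),\qquad K(s,t)^{\otimes n}=\sum_{\mu,\mu'}e^{\mathrm i(\mu s-\mu't)}\,\Sigma_n(\mu,\mu').\tag{4}$$

We call $K$ *symmetric* if $K(s,t)=K(t,s)$ for all $s,t$.

LEMMA 1. *The following are equivalent:*

(a) *$n\in\mathcal N$;*

(b) *some measurement on $n$ copies gives equality in* (1) *on a set of values of $\theta$ having an accumulation point;*

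(c) *$K$ is symmetric and $\Sigma_n$ is separable.*

Symmetry of $K$ is the parallelism condition of Matsumoto (1997). Separability is the uniform counterpart of the pointwise criteria cited in Section 1. In the familiar cases the sample size plays no role.

LEMMA 2. (a) *If $\rho$ is pure, then $\mathcal N=\varnothing$ or $\mathcal N=\mathbb N$.*

(b) *If $\rho$ has full rank and does not commute with $H$, then $\mathcal N=\varnothing$.*

(c) *If a measurement of product form $m(x)=m_1(x)\otimes\cdots\otimes m_n(x)$ is uniformly attaining, then $\mathcal N=\mathbb N$.*

For one copy, (b) is essentially in Micadei et al. (2015). It corrects the statement in Luati (2004) that great circles of a sphere of radius $R<1$ in the Bloch ball admit uniformly attaining measurements. For example, a spin measurement in the plane of the circle gives $R^2\sin^2\theta/(1-R^2\cos^2\theta)$, which equals $I=R^2$ only when $\cos\theta=0$.

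Nontrivial sets $\mathcal N$ therefore require $1<r<d$ and entangled measurements. We obtain them by reducing the tensor powers in (4) to entrywise powers.

Let $r\ge2$, let $\kappa_0=0$, and let $\kappa_1,\dots,\kappa_{r-1}$ be the unit vectors of $\mathbb Z^{r-1}$. A *pattern of order $r$* on a finite set $\Omega\subset\mathbb Z^{r-1}$ is a PPT matrix $A$, with $r\times r$ blocks and positive diagonal entries, such that

$$A(\omega,\omega')_{jk}=0\quad\text{unless}\quad\omega+\kappa_j=\omega'+\kappa_k.\tag{5}$$

We write $A^{\circ n}$ for its entrywise $n$th power. A set is *in convex position* if all its points are extreme points of its convex hull.

LEMMA 3. *Let $A_1,A_2$ be patterns of order $r$ on $\Omega_1,\Omega_2$, where $\Omega_1$ is in convex position and one of the two sets may be empty. Let $\bar n\in\mathbb N$. There are $d$, $H$ and $\psi_0,\dots,\psi_{r-1}$ such that, for all positive weights, model* (2) *has the following properties:*

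(a) *for $n\le\bar n$, $n\in\mathcal N$ if and only if $A_1^{\circ n}$ and $A_2^{\circ n}$ are both separable;*

(b) *$A_1^{\circ n}$ is separable for every $n\in\mathcal N$.*

*If $\Omega_1$ is empty, $H$ can be chosen with integer eigenvalues.*

The arithmetic comes from a fact about correlation matrices, that is, nonnegative Hermitian matrices with unit diagonal.

LEMMA 4. *Let $\Gamma\subseteq\mathbb N$ be nonempty and closed under addition, and let $\bar n\in\mathbb N$. There is a finite graph with edge labels $c_{ab}\in\{\frac12,\frac14\}$ such that, for $n\le\bar n$, a correlation matrix with entries $c_{ab}^n$ on the edges exists if and only if $n\in\Gamma$.*

LEMMA 5. (a) *For $r\in\{3,4\}$ and $|\zeta|=1$, there is a pattern of order $r$, on six points in convex position, such that $A^{\circ n}$ is separable if and only if $\zeta^n=1$.*

(b) *For $\Gamma$ and $\bar n$ as in Lemma* 4, *there is a pattern of order four such that, for $n\le\bar n$, $A^{\circ n}$ is separable if and only if $n\in\Gamma$.*

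(c) *For $g,\bar n\in\mathbb N$, there is a pattern of order two such that, for $n\le\bar n$, $A^{\circ n}$ is separable if and only if $g$ divides $n$.*

Together, these lemmas answer the question.

THEOREM 1. *A set $\Gamma\subseteq\mathbb N$ is the set $\mathcal N$ of a finite-dimensional phase model if and only if it is closed under addition. For each such $\Gamma$ there are a Hermitian $H$ and four orthonormal vectors such that $\mathcal N=\Gamma$ for every choice of positive weights.*

*If $\mathbb N\setminus\Gamma$ is finite, $H$ can be chosen with integer eigenvalues. If $\Gamma=g\mathbb N$, three vectors suffice.*

For mixtures of two orthogonal pure states we have the following.

THEOREM 2. *For all $g,\bar n\in\mathbb N$ there are a Hermitian $H$ with integer eigenvalues and two orthonormal vectors such that, for every choice of positive weights and every $n\le\bar n$, a uniformly attaining measurement on $n$ copies exists if and only if $g$ divides $n$.*

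Thus the smallest attaining sample size can be any number, and adding a copy can destroy attainability.

**4. Discussion.** The behavior in Theorems 1 and 2 cannot be seen from the components of the mixture. In our models, each column of $W(\theta)$ is a multiple of a horizontal lift of one component, and its kernel is symmetric. So each component alone has a uniformly attaining measurement on one copy, as a great circle does. Mixing also costs no quantum information: formula (6) below gives $I=\sum_jw_jI_j$, where $I_j$ is the information in the $j$th component. This contrasts with Luati's formula $I=(2w-1)^2I_1$ in dimension two.

Prior knowledge does not change the answer. By Lemma 1, if $n\notin\mathcal N$ then no measurement on $n$ copies is attaining throughout any interval, however short.

The results concern exact equality in (1). We have not estimated the loss when $n\notin\mathcal N$, which becomes negligible per copy as $n\to\infty$ by the two-stage procedure of Barndorff-Nielsen and Gill (2000). The dimensions in our constructions are large and depend on $\Gamma$. We do not know whether two or three components suffice for every $\Gamma$.

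**5. Proofs.**

PROOF OF LEMMA 1 (The criterion). Put $W^+=(W^*W)^{-1}W^*$. The matrix

$$L=2\{W_{/\theta}W^++(W_{/\theta}W^+)^*-(W^+)^*W^*W_{/\theta}W^+\}$$

is Hermitian and satisfies $LW=2W_{/\theta}$. It is therefore a symmetric logarithmic derivative, and in the Hilbert–Schmidt norm

$$I(\theta)=4\|W_{/\theta}\|^2.\tag{6}$$

Now $W^{\otimes n}$ is a horizontal lift for $n$ copies, with kernel $K^{\otimes n}$. If this kernel is symmetric, then near $(0,0)$ the matrix $K(t,s)$ is $K(s,t)$ times an $n$th root of unity. The root is $1$ by continuity, so $K$ is symmetric by analyticity. It thus suffices to treat $n=1$. Clearly (a) implies (b).

Assume (b), and let $Y_x(\theta)=m(x)^{1/2}W(\theta)$. Then $p=\|Y\|^2$ and $p_{/\theta}=2\operatorname{Re}\operatorname{tr}\{Y^*Y_{/\theta}\}$. The Cauchy–Schwarz inequality gives

$$i(\theta,M)\le4\int\|Y_{/\theta}\|^2d\nu=I(\theta),$$

and equality forces $Y$ and $Y_{/\theta}$ to be linearly dependent over $\mathbb R$ for almost all $x$. Apply this along a convergent sequence of distinct values of $\theta$. By analyticity, for almost all $x$ the dependence holds at every $\theta$. Hence $Y_x$ has constant direction on any interval where it does not vanish. By analyticity again,

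$$Y_x(\theta)=f_x(\theta)Y_x^0\tag{7}$$

with $f_x$ real and $Y^0_x$ fixed. Consequently $K(s,t)=\int f_x(s)f_x(t)\,Y_x^{0*}Y_x^0\,d\nu$ is symmetric. Moreover, each $m(x)^{1/2}W_\omega$ is a complex multiple of $Y_x^0$. So the integrand in

$$\Sigma_1(\omega,\omega')=\int W_\omega^*\,m(x)\,W_{\omega'}\,d\nu\tag{8}$$

is separable, and (c) follows from (i).

Assume (c). Insert (3) in (4) and average $K(s,t)$ with $K(t,s)$. This gives

$$K(s,t)=\sum_yf_y(s)f_y(t)\,a_ya_y^*,$$

where the $f_y$ are the nonzero real and imaginary parts of the functions $\sum_\omega u_\omega e^{\mathrm i\omega s}$, and the $a_y$ are the corresponding vectors $v$. The matrix $\widetilde W(\theta)$ with rows $f_y(\theta)a_y^*$ has the same kernel as $W$. Hence $\widetilde W=UW$ for a partial isometry $U$ whose initial space is spanned by the ranges of all the $W(\theta)$.

The matrices $U^*e_ye_y^*U$, together with $\mathsf I-U^*U$, form a measurement $M_0$ with probabilities $f_y(\theta)^2|a_y|^2$ and $0$. Outside the countable set where some $f_y$ vanishes,

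$$i(\theta,M_0)=4\sum_y(f_{y/\theta})^2|a_y|^2=I.$$

Finally, draw $s$ uniformly from $[0,1]$, record it, apply $e^{-\mathrm isH}$ and measure $M_0$. The information is $\int_0^1i(\theta+s,M_0)\,ds=I$ for every $\theta$. □

PROOF OF LEMMA 2 (All or nothing). (a) The blocks of the nonnegative matrix $\Sigma_n$ are scalars, so it is separable for all $n$.

(b) Suppose that $K$ is symmetric, and put $R(\theta)=W(\theta)W(0)^{-1}$. Then $R(s)^*R(t)=R(t)^*R(s)$, so the $R(\theta)$ are Hermitian and commute. So do the matrices $L(\theta)=2R_{/\theta}R^{-1}$. Uniqueness of the symmetric logarithmic derivative gives $L(\theta)=e^{-\mathrm i\theta H}L(0)e^{\mathrm i\theta H}$. In a common eigenbasis, the diagonal entries of $L(\theta)$ are continuous and lie in a fixed finite set, so $L$ is constant. Since $R(\theta)=e^{\theta L/2}$ is bounded on $\mathbb R$, we get $L=0$. Thus $\rho$ commutes with $H$.

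(c) The matrices $m'(x)=m_1(x)\prod_{l\ge2}\operatorname{tr}\{\rho\,m_l(x)\}$ define a measurement on one copy. Suppose that $m'(x)^{1/2}W$ is not identically zero. Then neither is $\bigotimes_lm_l(x)^{1/2}W(\theta)$, which by (7) stays in a fixed line for almost all $x$. Its first factor therefore stays in a fixed complex line. By (8), applied to $m'$, the matrix $\Sigma_1$ is separable. As $K$ is symmetric by Lemma 1, we have $1\in\mathcal N$. □

PROOF OF LEMMA 3 (From patterns to models). For a pattern $A$, let $A^{[n]}$ have blocks $A(\omega,\omega')^{\otimes n}$. Let $P$ project onto the span of $e_0^{\otimes n},\dots,e_{r-1}^{\otimes n}$, and let $Q=\mathsf I-P$. By (5), the diagonal blocks of $A$ are diagonal, and every other block is a multiple of one matrix $e_je_k^*$ with $j\ne k$. Hence

$$A^{[n]}=B+\Lambda,\tag{9}$$

where $B$ is a copy of $A^{\circ n}$ with blocks supported by $P$, and $\Lambda$ is diagonal, supported by $Q$ and positive definite there. So $A^{[n]}$ is separable if and only if $A^{\circ n}$ is.

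*Step 1: preparation.* Multiply the off-diagonal blocks of $A_2$ by $1-\varepsilon$. The result is a pattern, and $A_2^{[n]}$ is replaced by a convex combination of itself and its diagonal. Take $\varepsilon>0$ small. By (i) and (iii), for each $n\le\bar n$ the new $A_2^{[n]}$ is interior if the old one was separable, and is not separable otherwise.

Enlarge the lattice to $\mathbb Z^D$, $D=3r-1$, by new unit vectors $\lambda_{p,l}$, where $p=1,2$ and $0\le l<r$. Let $Z=\operatorname{diag}(e^{2\pi\mathrm ij/r})_j$. On $\lambda_{p,l}+\Omega_p$ place a copy of $A_p$ with each block conjugated by $Z^l$. On the opposite set define $A(-\omega,-\omega')=A(\omega',\omega)$. Put zero blocks between different copies.

This gives a nonnegative matrix $A$ satisfying (5) on a set $\Omega=-\Omega$. Let $\Omega'$ be the union of the $2r$ copies of $\Omega_1$. Each copy is the set where one of the new coordinates is maximal or minimal. Hence all points of $\Omega'$ are extreme in the convex hull of $\Omega$.

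*Step 2: the model.* A *letter* is an unordered triple $\tau=\{\omega_1,\omega_2,\omega_3\}$ from $\Omega$, with repetitions allowed. We write $\bar\tau$ for its mean. A letter is *plain* if its entries are equal, and we then identify it with that point. Otherwise it is *mixed*. Its *height* is

$$h(\tau)=-\tfrac13\big(|\omega_1|^2+|\omega_2|^2+|\omega_3|^2\big)+\tfrac1{4\bar n}\,\mathbf 1\{\tau\text{ is mixed}\}.$$

Extend $A$ to all letters by setting $A(\tau,\tau)=\mathsf I$ for mixed $\tau$, with all other new blocks zero.

Let $C>1$, and let $\ell$ be a real linear form on $\mathbb R^D$ that is injective on $\mathbb Q^D$. Choose vectors $\phi_{\tau,j}$, spanning a space $\mathbb C^d$, with

$$\phi_{\tau,j}^*\phi_{\tau',k}=C^{h(\tau)+h(\tau')}A(\tau,\tau')_{jk}.$$

By (5), vectors with different values of $\bar\tau+\kappa_j$ are orthogonal. So $H\phi_{\tau,j}=\ell(\bar\tau+\kappa_j)\phi_{\tau,j}$ defines a Hermitian matrix. Put $\phi_j=\sum_\tau\phi_{\tau,j}$, and let $V(\theta)$ have columns $e^{\mathrm i\theta\ell(\kappa_j)}e^{-\mathrm i\theta H}\phi_j$. Then

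$$V(s)^*V(t)=\sum_{\tau,\tau'}C^{h(\tau)+h(\tau')}\,e^{\mathrm i\{\ell(\bar\tau)s-\ell(\bar\tau')t\}}A(\tau,\tau').\tag{10}$$

The substitution $(\tau,\tau')\mapsto(-\tau',-\tau)$ shows that (10) is symmetric. At $s=t=0$ it is diagonal and positive definite, because the heights do not depend on $l$ and summing the conjugates by $Z^l$ removes off-diagonal entries.

Thus the vectors $\psi_j=\phi_j/|\phi_j|$ are orthonormal. For any positive weights, $W(\theta)=V(\theta)\operatorname{diag}(\sqrt{w_j}/|\phi_j|)$ satisfies $WW^*=\rho(\theta)$. Its kernel is symmetric, and differentiating the symmetry relation shows that $W$ is horizontal. By Lemma 1 and (ii), $n\in\mathcal N$ if and only if the coefficient matrix of the $n$th tensor power of (10) is separable. This condition does not involve the weights.

*Step 3: the limit $C\to\infty$.* A *word* $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$ has sum $\sum_l\bar\tau_l$ and height $h(\boldsymbol\tau)=\sum_lh(\tau_l)$. Let $h^*(\mu)$ be the greatest height of a word with sum $\mu$, and call a word *maximal* if it attains this value. After a rescaling allowed by (ii), the coefficient matrix is

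$$\Sigma(\mu,\mu')=\sum C^{\,h(\boldsymbol\tau)-h^*(\mu)+h(\boldsymbol\tau')-h^*(\mu')}\bigotimes_{l=1}^nA(\tau_l,\tau_l'),\tag{11}$$

summed over words $\boldsymbol\tau,\boldsymbol\tau'$ with sums $\mu,\mu'$. It is a Gram matrix and satisfies $\Sigma(\mu',\mu)=\Sigma(-\mu,-\mu')$, so it is PPT.

If $\omega\in\Omega'$, the only word with sum $n\omega$ is $(\omega,\dots,\omega)$, by extremality. So on $n\Omega'=\{n\omega:\omega\in\Omega'\}$ the matrix $\Sigma$ coincides with $A^{[n]}$, for every $n$ and $C$. This proves (b).

Now let $n\le\bar n$. Only pairs of maximal words survive in (11) as $C\to\infty$. We make two observations about them.

First, for every $\omega\in\Omega$, the only maximal word with sum $n\omega$ is $(\omega,\dots,\omega)$. Any other word with this sum has $3n$ entries $\omega_i$ with mean $\omega$, not all equal to $\omega$. Then

$$\sum_i|\omega_i|^2=3n|\omega|^2+\sum_i|\omega_i-\omega|^2\ge3n|\omega|^2+1,$$

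so its height is at most $-n|\omega|^2-\frac13+\frac14$.

Second, if two distinct maximal words give a nonzero term in (11), each consists of a single plain letter repeated. To see this, suppose that a word contains a plain letter $\omega$ and a letter $\{x,y,z\}$ with $x,y\ne\omega$. Replacing them by $\{\omega,\omega,x\}$ and $\{\omega,y,z\}$ keeps the sum and raises the height. Hence, in a maximal word containing the plain letter $\omega$, every letter has at least two entries equal to $\omega$. Now the two given words have the same mixed letters, and at some position they have plain letters $\omega\ne\omega'$. A mixed letter would need two entries equal to $\omega$ and two equal to $\omega'$. So there is none, and the words are $(\omega,\dots,\omega)$ and $(\omega',\dots,\omega')$.

It follows that

$$\Sigma\longrightarrow A^{[n]}\oplus\Lambda'\qquad(C\to\infty),\tag{12}$$

where $A^{[n]}$ is indexed by $n\Omega$ and $\Lambda'$ is a positive definite diagonal matrix on the other indices. If $A_1^{[n]}$ or $A_2^{[n]}$ is not separable, then by (i) and (ii) neither is $\Sigma$ for large $C$.

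*Step 4: separability for finite $C$.* Suppose that both are separable. The limit (12) may lie on the boundary of the cone, so a further argument is needed. Let $S_1=n\Omega'$, and let $S_2$ consist of the other indices. On $S_2$, the matrix $\Sigma$ tends to an interior point $\Sigma_\infty$, by Step 1 and (iii). On $S_1$ it equals $B+\Lambda$ as in (9), independently of $C$, with $B$ separable.

The blocks $X(\sigma,\mu)=\Sigma(\sigma,\mu)$ with $\sigma\in S_1$, $\mu\in S_2$ tend to zero. They also satisfy $PXP=0$. Indeed, for $\sigma=n\omega$, a word contributes to the entry $(e_j^{\otimes n},e_k^{\otimes n})$ only if all its letters equal $\omega+\kappa_j-\kappa_k$ and lie in the same copy as $\omega$. Its sum is then in $S_1$.

Write $B(\sigma,\sigma')=E[u_\sigma\bar u_{\sigma'}vv^*]$, where $(u,v)$ is a random pair with finitely many values and $Pv=v$. Let $e_J$ run over the coordinate vectors in the range of $Q$. In a nonnegative matrix, the part of any column lying in a given set of rows belongs to the range of the corresponding principal submatrix. Apply this to the submatrix $B$ of $\Sigma$, and to its counterpart in the partial transpose. We obtain random scalars $\alpha_{\mu J},\beta_{\mu J}$ such that, for all $\sigma\in S_1$,

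$$PX(\sigma,\mu)e_J=E[\alpha_{\mu J}u_\sigma v],\qquad e_J^*X(\sigma,\mu)P=E[\beta_{\mu J}u_\sigma v^*].$$

They can be obtained from $X$ by fixed linear maps, so they tend to zero.

Let the $\xi_J$ be uniform on $\{\pm1,\pm\mathrm i\}$, independent of each other and of $(u,v)$. For $\delta>0$ set

$$v'=v+\delta\sum_J\xi_Je_J,\qquad\bar u_\mu=\delta^{-1}\sum_J(\alpha_{\mu J}\xi_J+\beta_{\mu J}\bar\xi_J)\quad(\mu\in S_2).$$

The matrix $\Sigma'$ on $S_1\cup S_2$ with blocks $E[u_\mu\bar u_{\mu'}v'v'^*]$ is separable. On $S_1$ it equals $B+\delta^2U\otimes Q$, where $U=(E[u_\sigma\bar u_{\sigma'}])$. Its cross blocks are $PXQ+QXP$. On $S_2$ it tends to zero for fixed $\delta$.

Choose $\gamma>0$ so that $\Sigma_\infty-\gamma\,\mathsf I\otimes Q$ is still interior. The cross blocks of $\Sigma-\Sigma'$ are $QXQ$, so $\Sigma-\Sigma'$ is a sum of two Hermitian matrices of the following kinds. The first is supported on $S_2$ and tends to $\Sigma_\infty-\gamma\,\mathsf I\otimes Q$. The second has all its blocks supported by $Q$ and tends to

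$$(\Lambda-\delta^2U\otimes Q)\oplus(\gamma\,\mathsf I\otimes Q).$$

For small fixed $\delta$, this limit is interior among matrices whose blocks act on the range of $Q$. Both summands, and hence $\Sigma$, are therefore separable for large $C$. One value of $C$ serves for all $n\le\bar n$, which proves (a).

If $\Omega_1$ is empty, we only need $\ell$ to be injective on the finitely many sums of words of length at most $\bar n$. We may then take its coefficients in $3\mathbb Z$, so that $H$ has integer eigenvalues. □

PROOF OF LEMMA 4 (Powers of partial correlation matrices). The idea is a finite analogue of the theorem of Schoenberg (1942) that positive definite functions on the infinite-dimensional sphere are power series with nonnegative coefficients.

Let $n_1,\dots,n_k$ generate $\Gamma$, and let $N$ be a large multiple of $4^{\max n_i}$. The vertices are the elements of the group $(\mathbb Z_N^N)^k$, viewed as $k$ strings of length $N$. Let $\pi_i(a,b)$ be the fraction of positions at which the $i$th strings of $a$ and $b$ agree. For $t\in\{\frac12,\frac14\}$, join $a$ and $b$ by an edge labeled $t$ if $\pi_i(a,b)=t^{n_i}$ for all $i$.

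Each $\pi_i$ is a correlation matrix. If $n=\sum\alpha_in_i$ with nonnegative integers $\alpha_i$, the entrywise product $\prod\pi_i^{\alpha_i}$ is a correlation matrix with the required entries.

Conversely, let $R$ be such a matrix for some $n\le\bar n$. The average of $R(a,a+b)$ over $a$ is a positive definite function of $b$, equal to $1$ at $0$. It is therefore $E\chi(b)$ for a random character $\chi$.

Fix a character that is nontrivial at $\alpha_i$ positions of the $i$th string, and average it over all $b$ joined to $0$ with label $t$. A nontrivial character of $\mathbb Z_N$ has mean $-1/(N-1)$ over the nonzero elements. So, up to an error of at most $1/(N-1)$, the $i$th string contributes the probability that $b$ vanishes at all $\alpha_i$ positions. With $p=t^{n_i}$, this probability is

$$\binom{pN}{\alpha_i}\Big/\binom N{\alpha_i}.$$

It is at most $p^{\alpha_i}$ and tends to $p^{\alpha_i}$ for fixed $\alpha_i$, so the convergence is uniform in $\alpha_i$. Thus the random variable $\gamma=\sum\alpha_in_i$, with values in $\Gamma\cup\{0\}$, satisfies

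$$E\,t^\gamma=t^n+o(1),\qquad t=\tfrac12,\tfrac14,$$

as $N\to\infty$, uniformly in $R$. Hence $E(2^{-\gamma}-2^{-n})^2=o(1)$. If $n\notin\Gamma$, then $|2^{-\gamma}-2^{-n}|\ge2^{-\bar n-1}$ always. This is impossible for large $N$. □

PROOF OF LEMMA 5 (Three patterns). Nonseparability is proved throughout by the range argument of Horodecki (1997).

Let $\Delta=\{\kappa_0,\dots,\kappa_{r-1}\}$. Call two points *neighbors* if they differ by $\kappa_j-\kappa_k$ with $j\ne k$. Let $G$ be a Hermitian function on the equal or neighboring pairs of $\Omega$, with $G(\omega,\omega)=1$. Define $A_G(\omega,\omega')_{jk}=G(\omega,\omega')$ if $\omega+\kappa_j=\omega'+\kappa_k$, and $0$ otherwise. Then $A_G^{\circ n}=A_{G^n}$. We need three facts.

First, $A_G$ and its partial transpose are direct sums of restrictions of $G$ or $\bar G$ to sets $\Omega\cap(q\mp\Delta)$. So $A_G$ is a pattern if $G$ is nonnegative definite on every set of mutual neighbors.

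Second, if $G$ extends to a nonnegative matrix $\widetilde G$ on $\Omega$, then $A_G$ is separable. Indeed, with $v(z)=(z^{\kappa_j})_j$ and $z$ uniform on the torus,

$$A_G(\omega,\omega')=E\big[\widetilde G(\omega,\omega')\,z^{\omega-\omega'}v(z)v(z)^*\big].$$

Third, suppose that $A_G$ has a decomposition (3), that $\omega+\kappa_j=\omega'+\kappa_k$, and that $|G(\omega,\omega')|=1$. Then every term satisfies

$$u_\omega v_j=G(\omega,\omega')\,u_{\omega'}v_k,\qquad u_\omega\bar v_k=G(\omega,\omega')\,u_{\omega'}\bar v_j.\tag{13}$$

In each case the squared moduli of the differences sum to $2-2|G(\omega,\omega')|^2=0$.

(a) Take the hexagon $(1,0),(0,1),(-1,1),(-1,0),(0,-1),(1,-1)$, with a zero coordinate appended if $r=4$. Only cyclically consecutive points are neighbors. Put $G=\zeta$ on one side, oriented cyclically, and $G=1$ on the others. Then $A_G$ is a pattern, and $A_{G^n}$ is separable if $\zeta^n=1$.

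Conversely, let $A_{G^n}$ be separable. Each side involves two points $\omega,\omega'$ and two indices $j,k\in\{0,1,2\}$. By (13), in each term the four products $u_\omega v_j$, $u_\omega v_k$, $u_{\omega'}v_j$, $u_{\omega'}v_k$ are either all zero or all nonzero. Consecutive sides share one of these products. Since the diagonal of $A_{G^n}$ is positive, there is a term in which all six $u_\omega$ and $v_0,v_1,v_2$ are nonzero. Multiply the first relations in (13) around the hexagon. Opposite sides interchange $j$ and $k$, so everything cancels except $\zeta^n=1$.

(b) Number the vertices of the graph in Lemma 4 from $1$ to $\bar a$. Represent vertex $a$ by the set

$$T_a=\{(x,3a,0),\,(3a,x,3):0\le x\le3\bar a\}\ \cup\ \{(3b,3a,1),\,(3a,3b,2):b=a\text{ or }b\text{ is adjacent to }a\}$$

in $\mathbb Z^3$. These sets are disjoint, and each is connected by unit steps. Points of different sets are at sup-distance one exactly when they are $(3b,3a,1)\in T_a$ and $(3b,3a,2)\in T_b$ for an edge $ab$.

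Let $\Omega_a=\{2p+\kappa:p\in T_a,\ \kappa\in\Delta\}$ and $\Omega=\bigcup_a\Omega_a$. The simplices $2p+\Delta$ are disjoint. Two of them contain neighbors if $p-p'$ is a unit vector, and only if $\|p-p'\|_\infty\le1$. Hence each $\Omega_a$ is connected through neighbors, and $\Omega_a,\Omega_b$ contain a neighboring pair exactly when $ab$ is an edge. Also, a set of mutual neighbors meets at most two of the $\Omega_a$, since every contact joins level $1$ to level $2$.

Put $G=1$ on neighbors within $\Omega_a$, and $G=c_{ab}$ on neighbors between $\Omega_a$ and $\Omega_b$. By the first fact, $A_G$ is a pattern. A correlation matrix with entries $c_{ab}^n$ gives an extension of $G^n$, so $A_{G^n}$ is then separable.

Conversely, suppose that $A_{G^n}$ has a decomposition (3). On a simplex $2p+\Delta$, relation (13) gives $u_{2p+\kappa_j}v_k=u_{2p+\kappa_k}v_j$. So $u_{2p+\kappa_j}=\xi v_j$, for a scalar $\xi$ depending on the term. The diagonal entries give $\sum|\xi|^2|v_j|^2|v_k|^2=1$ for all $j,k$, whence

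$$\sum|\xi|^2\big(|v_j|^2-|v_k|^2\big)^2=0.$$

Each term has $\xi\ne0$ on some simplex, so all its $|v_j|$ are equal. After rescaling, $v=v(z)$ for a point $z$ of the torus. The nonnegative matrix

$$\widetilde G(\omega,\omega')=\sum u_\omega z^{-\omega}\,\overline{u_{\omega'}z^{-\omega'}}$$

extends $G^n$, because $z^{\omega'-\omega}=v_j\bar v_k$ when $\omega+\kappa_j=\omega'+\kappa_k$. Its Gram vectors are unit vectors and, by connectedness, are constant on each $\Omega_a$. They give a correlation matrix with entries $c_{ab}^n$. Lemma 4 now proves (b).

(c) Let $b_k=(1+2^{-k})^{1/g}$ and $\Omega=\{0,\dots,2N\}$. Put $A(\omega,\omega')_{jk}=b_{\omega+j}$ if $\omega+j=\omega'+k$, and $0$ otherwise. This is a direct sum of positive multiples of all-ones matrices. Its partial transpose is nonnegative because $b_{k+1}^2\le b_kb_{k+2}$. So $A$ is a pattern.

If $g$ divides $n$, then with $v(z)=(1,z)^T$ and $z_l$ uniform on the circle $|z|^2=2^{-l}$,

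$$A^{\circ n}(\omega,\omega')=\sum_{l=0}^{n/g}\binom{n/g}{l}E\big[z_l^\omega\,\bar z_l^{\,\omega'}v(z_l)v(z_l)^*\big],$$

which is separable.

Conversely, in a decomposition (3) of $A^{\circ n}$, every term satisfies $u_\omega v_1=u_{\omega+1}v_0$, as in (13). Normalize the terms with $v_0\ne0$ so that $v_0=1$. Summing over these terms,

$$b_\omega^n=A^{\circ n}(\omega,\omega)_{00}=\sum|u_0|^2|v_1|^{2\omega},\qquad0\le\omega\le2N.$$

Hence the matrix with entries $b_{j+k}^n=(1+x_jx_k)^{n/g}$, where $x_j=2^{-j}$ and $0\le j,k\le N$, is nonnegative definite.

We now argue as FitzGerald and Horn (1977) do. If $n/g$ is not an integer, then $\binom{n/g}{l}<0$ for some $l$. Take the $l$th divided difference of $(1+xy)^{n/g}$ in both variables at the nodes $x_j,\dots,x_{j+l}$. For $N\ge j+l$ this is a value of the quadratic form of the matrix, and it tends to $\binom{n/g}{l}$ as $j\to\infty$. So one large $N$ excludes all $n\le\bar n$ not divisible by $g$. □

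PROOF OF THEOREM 1 (Every additive set occurs). Necessity was noted in Section 1. For $\Gamma=\varnothing$, apply Lemma 3 with $\Omega_2$ empty and $A_1$ from Lemma 5(a), taking $\zeta$ not a root of unity.

Otherwise, let $g$ be the greatest common divisor of $\Gamma$. Then $\Gamma$ is finitely generated and contains all large multiples of $g$. Choose $\bar n$ larger than the generators and than every element of $g\mathbb N\setminus\Gamma$. Apply Lemma 3 with $r=4$, taking $A_1$ from Lemma 5(a) with $\zeta=e^{2\pi\mathrm i/g}$ and $A_2$ from Lemma 5(b).

By Lemma 3(a), $\mathcal N$ and $\Gamma$ agree up to $\bar n$. So $\mathcal N$ contains the generators, and hence all of $\Gamma$. By Lemma 3(b), $\mathcal N\subseteq g\mathbb N$, and every multiple of $g$ beyond $\bar n$ lies in $\Gamma$. Therefore $\mathcal N=\Gamma$.

If $\mathbb N\setminus\Gamma$ is finite, then $g=1$ and $A_1$ can be omitted, which gives integer eigenvalues. If $\Gamma=g\mathbb N$, then $A_2$ can be omitted and we may take $r=3$. □

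PROOF OF THEOREM 2 (Two components). Apply Lemma 3 with $r=2$, $\Omega_1$ empty and $A_2$ from Lemma 5(c). □
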